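\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ch}{\widehat{C}}

\title{\bf A Short Proof of Coverage for\\ Selected Conformal Prediction Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction turns any fitted score into a prediction set with guaranteed coverage. Yang and Kuchibhotla showed that calibrating $K$ scores on the same $n$ observations and reporting the narrowest set costs at most order $\sqrt{\log(2K)/n}$ in coverage, both on average and with high probability. Their proof rests on the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant and on an estimate of the Gaussian tail integral. We prove both parts of the theorem, with smaller constants and no further assumptions, without quoting any concentration inequality. The proof has three steps, and its main computation is the sign of one derivative. For the marginal part we also give a counting argument that needs no tail bound. It yields coverage at least $1-\alpha-\sqrt{\log(K)/(2n+2)}$, which is the usual conformal guarantee when $K=1$.
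\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction set is useful when it covers the future observation with a stated probability and is also small. Conformal prediction \citep{vovk2005} supplies the first property for any learning algorithm. For the second, a practitioner will usually try several algorithms and keep the smallest set. This choice favors sets that came out small by chance, so its coverage needs a separate argument.

Formally, let $Z_1,\ldots,Z_{N+1}$ be independent and identically distributed (i.i.d.). The first $N$ observations are divided into a training part $\D_1$ and a calibration part $\D_2$ of size $n$. Efficiency first conformal prediction (EFCP) builds $K$ split conformal sets at level $1-\alpha$ and returns the narrowest one, $\Ch$. The main theorem of \citet[Theorem 1]{yang2025} states that
\begin{equation}\label{eq:YK-marginal}
\PP(Z_{N+1}\in\Ch\mid\D_1)~\ge~\Bigl(1+\frac1n\Bigr)(1-\alpha)-\frac{\sqrt{\log(2K)/2}+1/3}{\sqrt n},
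\end{equation}
and that, with probability at least $1-\delta$,
\begin{equation}\label{eq:YK-conditional}
\PP(Z_{N+1}\in\Ch\mid\D_1,\D_2)~\ge~\Bigl(1+\frac1n\Bigr)(1-\alpha)-\sqrt{\frac{\log(2K/\delta)}{2n}}.
\end{equation}
The original proof controls the entire empirical distribution function of each score by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the sharp form of \citet{massart1990}. It then takes a union bound and integrates the tail with an estimate of Mills' ratio. \citet{reeve2024} has since shortened the proof of Massart's inequality, using a reverse martingale and a minimax lemma. \citet{liang2024} quote \eqref{eq:YK-marginal} as a benchmark for methods that correct the selection bias.

Much is known about a single split conformal set. \citet[Propositions 2a and 2b]{vovk2012} reduces its coverage given the data to a binomial tail at a population quantile, and applies the inequality of \citet{hoeffding1963}; a streamlined version is in \citet[Section 2.1]{duchi2025}. \citet[Theorem 4.1]{angelopoulos2024} instead compare the coverage with the Beta law of \citet{wilks1941} and use the sub-Gaussianity of that law. For $K$ sets, \citet[Proposition 2.2]{wu2026} combine the exact Beta tail with a union bound to calibrate a variant of EFCP. These works are the closest to ours. In particular, the argument of Vovk and Duchi followed by a union bound already gives \eqref{eq:YK-conditional}, with the analytic work left to Hoeffding's inequality.

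In this paper, we prove \eqref{eq:YK-marginal} and \eqref{eq:YK-conditional} from first principles. We keep the binomial tail and the union bound of the works above. We dispense with empirical processes, population quantiles, the Beta law, moment generating functions and the Gaussian integral. We also show that \eqref{eq:YK-marginal} follows from the rank argument that underlies conformal prediction, once that argument is applied to several test points together.

\paragraph{Organization.} Section~\ref{sec:formulation} fixes the setting. Section~\ref{sec:main} states the full result, and Section~\ref{sec:counting} describes the counting argument. Section~\ref{sec:comparison} compares the proofs, and Section~\ref{sec:summary} concludes. Proofs are in the supplement, where Section~\ref{app:main} alone is a complete proof of \eqref{eq:YK-marginal} and \eqref{eq:YK-conditional}.

\subsection{Problem Formulation}\label{sec:formulation}
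The observations have an arbitrary law $P$ on a measurable space $\mathcal Z$, and $\alpha\in(0,1)$. Algorithm~\ref{alg:EFCP} restates EFCP in terms of scores. The nested sets $\mathcal F^{(k)}_t$ of \citet{yang2025} correspond to the scores $t_k(z)=\inf\{t:z\in\mathcal F_t^{(k)}\}$. Ties and infinite scores are allowed.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Observations $Z_1,\ldots,Z_N$, level $1-\alpha$, and $K$ training methods.}
Divide the observations, independently of their values, into $\D_1$ and $\D_2$. Put $n=|\D_2|$ and $r=\lceil(n+1)(1-\alpha)\rceil$.\;
From $\D_1$, fit measurable scores $t_1,\ldots,t_K:\mathcal Z\to[-\infty,\infty]$.\;
Let $T_k$ be the $r$-th smallest of the $n$ scores $t_k(Z_i)$, $Z_i\in\D_2$, and put $\Ch_k=\{z:t_k(z)\le T_k\}$.\;
Choose $\widehat k$ to minimize the width of $\Ch_k$, and return $\Ch=\Ch_{\widehat k}$.\;
\caption{The EFCP method of \citet{yang2025}}\label{alg:EFCP}
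\end{algorithm}

The rank $r$ is counted from below, as it is in the original proof. We take $r\le n$, as the algorithm requires for $T_k$ to exist. (If $r=n+1$, the usual convention returns $\mathcal Z$, whose coverage is one.) The width plays no role below: $\widehat k$ may be any measurable function of $(\D_1,\D_2)$.

\paragraph{Notation.} Write $x_+=\max\{x,0\}$ and $q=r/n$, so that $(1+1/n)(1-\alpha)\le q\le1$. The coverage given the data is the random variable $P(\Ch)=\PP(Z_{N+1}\in\Ch\mid\D_1,\D_2)$. Conditioning on $\D_1$ also fixes the split and any randomness used in fitting. Finally,
\[
H(u):=\sum_{j=r}^n\binom nj u^j(1-u)^{n-j}
\]
is the probability of at least $r$ successes in $n$ independent trials with success probability $u$.

\section{Coverage of Efficiency First Conformal Prediction}\label{sec:main}
The following result contains both \eqref{eq:YK-marginal} and \eqref{eq:YK-conditional}.

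\begin{thm}\label{thm:main}
Let $Z_1,\ldots,Z_{N+1}$ be i.i.d., and let $\Ch$ be the output of Algorithm~\ref{alg:EFCP}. Then
\begin{equation}\label{eq:marginal}
\PP(Z_{N+1}\in\Ch\mid\D_1)~\ge~q-\sqrt{\frac{1+\log K}{2n}}~\ge~q-\frac{\sqrt{\log(2K)/2}+1/4}{\sqrt n}.
\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$ given $\D_1$ (and hence also unconditionally),
\begin{equation}\label{eq:conditional}
\PP(Z_{N+1}\in\Ch\mid\D_1,\D_2)~\ge~q-\sqrt{\frac{\log(K/\delta)}{2n}}.
\end{equation}
\end{thm}

The proof (Section~\ref{app:main}) has three steps. First, every term of $H(u)e^{2n(q-u)^2}$ is nondecreasing on $[0,q]$, which gives
\begin{equation}\label{eq:binomial}
H(u)\le e^{-2n(q-u)^2},\qquad 0\le u\le q.
\end{equation}
Second, if $F_k$ is the distribution function of the $k$-th score, then $T_k$ has distribution function $H\circ F_k$, with or without ties. So \eqref{eq:binomial} is already a tail bound for the coverage $F_k(T_k)$. Third, after a union bound, the \emph{squared} loss of coverage has an exponential tail. Evaluating that tail gives \eqref{eq:conditional}, and integrating it gives \eqref{eq:marginal}.

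Each step has classical antecedents. Inequality \eqref{eq:binomial} is due to \citet{okamoto1959} and is the Bernoulli case of Hoeffding's inequality. Our derivation merges the likelihood ratio proof of Chernoff's bound (see the encoding argument in \citealp{mulzer2018}) with the proof of the binary Pinsker inequality by differentiation \citep[Lemma 11.6.1]{cover2006}, so that relative entropy never appears. \citet[Lemma 1]{vovk2012} differentiates the same binomial terms to prove monotonicity in $u$. The second step is the usual proof that a distribution function evaluated at its own random variable is a valid $p$-value. Squaring before integrating is a device from \citet[Problem 12.1]{devroye1996}.

\paragraph{A comment on two companion results.} \citet{yang2025} also give a two-sided bound for almost surely distinct scores, and a version of \eqref{eq:YK-marginal} in which each candidate has its own split (their Theorem 2). The same three steps prove both; see Section~\ref{app:companions}.

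\section{Marginal Coverage by Counting}\label{sec:counting}
A test point that falls outside $\Ch$ falls outside some $\Ch_k$, so the miscoverage is at most $K\alpha$. \citet{yang2025} note this bound and set it aside because of the factor $K$. It becomes effective when used with $m$ test points. If all of them fall outside $\Ch$, then for some $k$ the $r$ lowest of the $n+m$ scores all belong to calibration points. With Jensen's inequality, this gives
\begin{equation}\label{eq:counting}
\PP(Z_{N+1}\notin\Ch\mid\D_1)^m~\le~K\binom nr\Big/\binom{n+m}r\qquad\text{for every integer } m\ge1.
\end{equation}
The case $m=1$ yields $K\alpha$. For general $m$, selection costs only a factor $K^{1/m}$, and choosing $m$ leads to the next result.

\begin{thm}\label{thm:counting}
In the setting of Theorem~\ref{thm:main}, inequality \eqref{eq:counting} holds, and
\begin{equation}\label{eq:sharper}
\PP(Z_{N+1}\in\Ch\mid\D_1)~\ge~1-\alpha-\sqrt{\frac{\log K}{2(n+1)}}.
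\end{equation}
The right side of \eqref{eq:sharper} is at least the right side of \eqref{eq:YK-marginal}.
\end{thm}

See Section~\ref{app:counting} for the proof. The ratio in \eqref{eq:counting} is the $m$-th moment of the miscoverage under Wilks' Beta law, and taking powers before a union bound is a standard way to bound a maximum. Inequality \eqref{eq:sharper} can also be deduced, even with $n+2$ in place of $n+1$, from the sub-Gaussian bound for Beta laws of \citet{marchal2017}. The counting proof, which we have not seen used for this problem, needs neither that bound nor the law of the coverage. It is centered at $r/(n+1)$ rather than $r/n$, so we rely on Theorem~\ref{thm:main} for the exact form of \eqref{eq:YK-conditional}.

\section{Comparison with Earlier Proofs}\label{sec:comparison}
Table~\ref{tab:comparison} lists what each route needs. The original proof is the only one we know in print for both \eqref{eq:YK-marginal} and \eqref{eq:YK-conditional}. The second and third rows describe published arguments for one set, which can be extended to $K$ sets.

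\begin{table}[ht]
\centering\small
\caption{Ingredients of the coverage proofs.}\label{tab:comparison}
\begin{tabular}{p{0.27\textwidth}p{0.30\textwidth}p{0.34\textwidth}}
\hline
Argument & Reduction & Analytic input\\\hline\hline
\citet{yang2025} & Supremum of the empirical process & DKW with Massart's constant; Mills' ratio\\\hline
\citet{vovk2012}, \citet{duchi2025} & Count of scores below a population quantile & Hoeffding's inequality\\\hline
\citet{angelopoulos2024} & Comparison with uniform order statistics & Sub-Gaussianity of the Beta law\\\hline
Theorem~\ref{thm:main} & Distribution function of $T_k$ & $u(1-u)\le1/4$\\\hline
Theorem~\ref{thm:counting} (marginal part) & Ranks of $m$ test points & $u(1-u)\le1/4$\\\hline
\end{tabular}
\end{table}

The second row is the simplest of the earlier routes. Written out, its use of Hoeffding's inequality involves an exponential Markov inequality, Hoeffding's lemma on moment generating functions, and an optimization over the exponent. In our proof the single line \eqref{eq:derivative} replaces all three. A reader who prefers to quote Hoeffding's inequality can skip that line, and what remains is a shortened form of the Vovk--Duchi argument, completed to give \eqref{eq:YK-marginal}. Some form of the binomial estimate is unavoidable, as the following converse shows (see Section~\ref{app:converse}).

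\begin{prop}\label{prop:converse}
The validity of \eqref{eq:YK-conditional} for all $n$, $\alpha$ and $\delta$, even just for $K=1$ and uniform scores, implies \eqref{eq:binomial} for all $1\le r\le n$.
\end{prop}

Thus every proof of the full theorem also proves \eqref{eq:binomial}, and Section~\ref{app:main} shows that no stronger estimate is needed.

\section{Summary and Future Directions}\label{sec:summary}
We have derived the coverage theorem for EFCP from the monotonicity of the terms of a binomial tail, and its marginal part separately by counting ranks. Both arguments use that $K$ is finite. We have not treated the width inequalities of \citet{yang2025} or their results for infinite families. Since \eqref{eq:counting} concerns only finitely many points, it would be interesting to know whether a variant of it gives short proofs with explicit constants for infinite families of scores.

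\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``A Short Proof of Coverage for Selected Conformal Prediction Sets''
\end{center}

\noindent Unless stated otherwise, probabilities and expectations are conditional on $\D_1$, so the scores $t_k$ are fixed functions.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Step 1.} For $r\le j\le n$ and $0<u<q$, we have $j-nu\ge n(q-u)>0$ and $u(1-u)\le1/4$. Hence
\begin{equation}\label{eq:derivative}
\frac{d}{du}\log\Bigl\{u^j(1-u)^{n-j}e^{2n(q-u)^2}\Bigr\}=\frac{j-nu}{u(1-u)}-4n(q-u)\ge0.
\end{equation}
So every term of $H(u)e^{2n(q-u)^2}$ is nondecreasing on $[0,q]$. At $u=q$ the sum is $H(q)\le1$, which proves \eqref{eq:binomial}.

\medskip\noindent\emph{Step 2.} Let $F_k(t)=P\{z:t_k(z)\le t\}$, so that $P(\Ch_k)=F_k(T_k)$. We have $T_k\le t$ exactly when at least $r$ calibration scores are at most $t$, so $\PP(T_k\le t)=H(F_k(t))$. For $\varepsilon>0$, the set $A=\{t:F_k(t)\le q-\varepsilon\}$ is an initial segment of $[-\infty,\infty]$. By continuity from below and \eqref{eq:binomial}, with $\sup\emptyset=0$,
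\begin{equation}\label{eq:one-set}
\PP\bigl(P(\Ch_k)\le q-\varepsilon\bigr)=\PP(T_k\in A)=\sup_{t\in A}H(F_k(t))\le e^{-2n\varepsilon^2}.
\end{equation}

\medskip\noindent\emph{Step 3.} Let $\Delta=\max_k(q-P(\Ch_k))_+$, so that $P(\Ch)\ge q-\Delta$. Summing \eqref{eq:one-set} over $k$, with $2n\varepsilon^2=\log K+x$, gives
\[
\PP(2n\Delta^2-\log K\ge x)\le e^{-x}\qquad\text{for all }x>0.
\]
The choice $x=\log(1/\delta)$ proves \eqref{eq:conditional}. Integrating over $x>0$ gives $\E(2n\Delta^2-\log K)_+\le1$, and therefore
\[
2n(\E\Delta)^2\le\E[2n\Delta^2]\le1+\log K.
\]
Since $\PP(Z_{N+1}\in\Ch)=\E P(\Ch)\ge q-\E\Delta$, this is the first inequality in \eqref{eq:marginal}. For the second, put $a=\sqrt{\log(2K)/2}$. Because $\log2\ge1/2$, we have $a\ge1/2$ and $(1+\log K)/2\le a^2+1/4\le(a+1/4)^2$. \qed

\section{Proof of the Companion Results}\label{app:companions}
Write $s=\sqrt{(1+\log K)/(2n)}$.

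\paragraph{Multiple splits.} Suppose each $\Ch_k$ uses its own split, with $n$ calibration points. Inequality \eqref{eq:one-set} holds given the training part of the $k$-th split, and hence unconditionally. Step 3 makes no assumption on the dependence among the candidates. It therefore gives $\PP(Z_{N+1}\in\Ch)\ge q-s$ unconditionally. The case $n=N/2$ implies Theorem 2 of \citet{yang2025}.

\paragraph{Two-sided bound.} Suppose that, for each $k$, the calibration and test scores are almost surely distinct. Their law then has no atoms, so $1-P(\Ch_k)=P\{z:-t_k(z)\le-T_k\}$. Here $-T_k$ has rank $n+1-r$ among the negated calibration scores. Steps 1--3 apply to any rank between $1$ and $n$, so $1-\E P(\Ch)\ge(n+1-r)/n-s$. Together with \eqref{eq:marginal}, this gives $|\PP(Z_{N+1}\in\Ch)-r/n|\le s$. \qed

\section{Proof of Theorem~\ref{thm:counting}}\label{app:counting}
Let $p=\E P(\Ch)$, and draw $m$ independent test points from $P$. Fix $k$ and order the $n+m$ calibration and test points by their scores $t_k$, breaking ties uniformly at random. By symmetry, the first $r$ points form a uniformly random $r$-subset. If all test points lie outside $\Ch_k$, this subset consists of calibration points. Jensen's inequality and a union bound over $k$ now give
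\begin{equation}\label{eq:product}
(1-p)^m\le\E\bigl[(1-P(\Ch))^m\bigr]\le K\frac{\binom nr}{\binom{n+m}r}=K\prod_{\ell=n+1}^{n+m}\Bigl(1-\frac r\ell\Bigr),
\end{equation}
because the expectation is the probability that all $m$ test points lie outside $\Ch$. This proves \eqref{eq:counting}. Letting $m\to\infty$ shows that $p>0$.

Since $r/(n+1)\ge1-\alpha$, we may assume that $p<r/(n+1)$. For $p\le v<1$, the bound $u(1-u)\le1/4$ yields
\[
\log\frac{1-p}{1-v}=\int_p^v\frac{du}{1-u}\ge\int_p^v4u\,du=2(v^2-p^2).
\]
Choose $m$ with $n+m=\lfloor r/p\rfloor$, take logarithms in \eqref{eq:product}, and apply this with $v=r/\ell$:
\[
\frac{\log K}2\ge\sum_{\ell=n+1}^{\lfloor r/p\rfloor}\Bigl(\frac{r^2}{\ell^2}-p^2\Bigr)\ge\int_{n+1}^{r/p}\Bigl(\frac{r^2}{y^2}-p^2\Bigr)dy=(n+1)\Bigl(\frac r{n+1}-p\Bigr)^2.
\]
The middle inequality holds because the integrand is nonnegative and decreasing. This proves \eqref{eq:sharper}.

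It remains to compare \eqref{eq:sharper} with \eqref{eq:YK-marginal}. The Cauchy--Schwarz inequality and the identity $\frac1{n+1}+\frac1{n(n+1)}=\frac1n$ give
\[
\sqrt{\frac{\log K}{2(n+1)}}+\sqrt{\frac{\log2}{2n(n+1)}}\le\sqrt{\frac{\log(2K)}{2n}}.
\]
Also, using $(n+1)(1-\alpha)\le n$, $\log2\ge1/2$ and $n+1\ge2\sqrt n$,
\[
\frac{1-\alpha}n\le\frac1{n+1}\le\frac1{2(n+1)}+\frac2{3(n+1)}\le\sqrt{\frac{\log2}{2n(n+1)}}+\frac1{3\sqrt n}.
\]
Adding the last two displays proves the comparison. \qed

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}
Take $K=1$, scores uniform on $[0,1]$, and $1-\alpha=r/(n+1)$. The coverage is then $T_1$, whose distribution function is $H$. So \eqref{eq:YK-conditional} gives $H(u)\le2e^{-2n(q-u)^2}$ for $0\le u\le q$. Apply this with $(mn,mr)$ in place of $(n,r)$, which leaves $q$ unchanged. If each of $m$ independent blocks of $n$ trials has at least $r$ successes, the total is at least $mr$. Hence
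\[
H(u)^m\le\PP\bigl(\mathrm{Bin}(mn,u)\ge mr\bigr)\le2e^{-2mn(q-u)^2}.
\]
Taking $m$-th roots and letting $m\to\infty$ gives \eqref{eq:binomial}. \qed

\end{document}
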